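# Greedy Solvable Knapsacks: A Short Proof of the Identification Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A 0-1 knapsack with positive weights is called greedy solvable when its feasible sets form a matroid. Amado and Barcia described a chain of matroids between two consecutive cardinality constraints. They gave inequalities identifying each member, and showed that no other greedy solvable knapsack lies between those constraints.

We give a short, self-contained proof of this theorem. Their iteration over intervals of capacities is replaced by a single application of the definition of a matroid. The same argument recognizes all greedy solvable knapsacks, in $O(n)$ operations once the weights are sorted, without the theorem of Wolsey on which the known polynomial test rests.

We also verify that, under their non-degeneracy hypothesis, their matroidal relaxation strictly improves the linear programming bound when the critical index is at least 3. Critical index 2 needs a small correction.

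**KEYWORDS:** 0-1 knapsack, nested matroids, greedy algorithm, relaxations.

## 1. INTRODUCTION

Take items $N=\{1,\dots,n\}$ with weights $0<a_1\le\dots\le a_n$ and a capacity $b\ge0$. Write $a(I)=\sum_{j\in I}a_j$, and let
$$\mathcal F=\{I\subseteq N: a(I)\le b\}$$
be the family of feasible sets. We use only one fact about matroids, their definition.

**Definition 1.1:** A nonempty family of subsets of $N$, closed under taking subsets, is a *matroid* if, for each $A\subseteq N$, every inclusion-maximal member contained in $A$ has the largest cardinality among the members contained in $A$. The knapsack is *greedy solvable* if $\mathcal F$ is a matroid.

**Example 1.2:** Let $a=(4,5,8,8,9)$ and $b=22$. The feasible sets are those with at most three items, except $\{3,4,5\}$. They form a matroid.

**Example 1.3:** With the same weights and $b=21$, both $\{4,5\}$ and $\{2,3,4\}$ are maximal feasible subsets of $\{2,3,4,5\}$. This knapsack is not greedy solvable.

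Amado & Barcia (1992) identified the greedy solvable knapsacks lying between the constraints $|I|\le k$ and $|I|\le k+1$. To show that their list is complete, they pass through up to $n-k-1$ intervals of values of $b$. At each step they augment the set of the $k$ heaviest items and invoke an interval criterion whose proof they omit.

Another route goes through general structure theorems. Wolsey (1975) characterized the knapsacks that are matroids, and Cerdeira & Barcia (1995) derived a polynomial test from his theorem. Klivans (2003) proved the related result that a shifted family is the family of bases of a matroid exactly when it is generated by one set.

Section 2 proves the theorem of Amado and Barcia with neither the iteration nor a structure theorem. We keep their idea of looking at the $k$ heaviest items. The simplification is to name the right member of the chain at the outset, and then apply Definition 1.1 once, to the items that cannot be added to those $k$ together with the $k$ themselves. Section 3 extends the argument to arbitrary knapsacks, and Section 4 treats the relaxations. Neither is needed for Section 2.

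## 2. Knapsacks between two cardinality constraints

Put $H_j=\{j,\dots,n\}$, with $H_{n+1}=\emptyset$. Set $a_0=0$, and $a_j=+\infty$ for $j>n$.

We begin with a classical fact. The matroids it describes are the nested matroids of Crapo (1965); see Fife & Oxley (2017).

**Lemma 2.1:** Let $A_1\supseteq\dots\supseteq A_m$ be subsets of $N$, and let $q_1,\dots,q_m\ge0$ be integers. The sets $I$ with $|I\cap A_t|\le q_t$ for all $t$ form a matroid.

**Proof:** The family contains $\emptyset$ and is closed under taking subsets. Let $I$ be a maximal member contained in $A$, and let $t$ be the first index with $|I\cap A_t|=q_t$. If there is none, read $A_t=\emptyset$ and $q_t=0$. Adding an item outside $A_t$ to $I$ violates no bound, so $A\setminus A_t\subseteq I$. Hence every member $J\subseteq A$ has $|J|\le q_t+|A\setminus A_t|=|I|$. □

**Definition 2.2:** For $k\ge0$ and $0\le i\le n$, let
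$$\mathcal F_{i,k}=\{I\subseteq N:\ |I|\le k+1,\ \ |I\cap H_{i+1}|\le k\}.$$

These are the families of Amado and Barcia: the sets with at most $k$ items, together with the $(k+1)$-sets meeting $\{1,\dots,i\}$. For $k\le n$ they form a chain
$$\mathcal F_{0,k}\subseteq\mathcal F_{1,k}\subseteq\dots\subseteq\mathcal F_{n-k,k}=\mathcal F_{0,k+1},$$
whose ends are the cardinality constraints $|I|\le k$ and $|I|\le k+1$. Example 1.2 is $\mathcal F_{2,2}$.

The main theorem below comprises their Propositions 2.3, 3.1, 3.3–3.7 and 3.9.

**Theorem 2.3:** Let $0\le k\le n$, and let $T=H_{n-k+1}$ be the set of the $k$ heaviest items.

(a) Each $\mathcal F_{i,k}$ is a matroid.

(b) For $0\le i\le n-k$, we have $\mathcal F=\mathcal F_{i,k}$ if and only if
$$a_i+a(T)\ \le\ b\ <\ \min\{a_1+\dots+a_{k+2},\ \ a_{i+1}+\dots+a_{i+k+1}\}.\tag{1}$$
With the weights sorted, this takes $O(n)$ operations to check.

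(c) If $\mathcal F$ is a matroid and $\mathcal F_{0,k}\subseteq\mathcal F\subseteq\mathcal F_{0,k+1}$, then $\mathcal F=\mathcal F_{i,k}$ for some $0\le i\le n-k$. If both inclusions are strict, then $1\le i\le n-k-1$.

**Proof:**

(a) Apply Lemma 2.1 to $N\supseteq H_{i+1}$.

(b) A member of $\mathcal F_{i,k}$ consists of at most $k$ items and possibly one more from $\{1,\dots,i\}$. So a heaviest member is $T\cup\{i\}$, or $T$ if $i=0$. The left inequality of (1) therefore says that $\mathcal F_{i,k}\subseteq\mathcal F$.

A set lies outside $\mathcal F_{i,k}$ exactly when it contains $k+2$ items of $N$ or $k+1$ items of $H_{i+1}$. The two sums in (1) are the least weights of such choices, and are infinite when the choice is impossible. The right inequality therefore says that $\mathcal F\subseteq\mathcal F_{i,k}$. Each of the three sums has $O(n)$ terms.

(c) Since $T$ is feasible, there is a largest $i\in\{0,\dots,n-k\}$ with $a_i+a(T)\le b$. As shown in (b), $\mathcal F_{i,k}\subseteq\mathcal F$.

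By the choice of $i$, the set $T$ is a maximal feasible subset of $H_{i+1}$. By Definition 1.1, every feasible set thus has at most $k$ items in $H_{i+1}$. By hypothesis it has at most $k+1$ items in all, so $\mathcal F\subseteq\mathcal F_{i,k}$. The values $i=0$ and $i=n-k$ give the ends of the chain, which strict inclusions exclude. □

## 3. Knapsacks outside the chain

In part (c), $T$ was useful because it is both heavy and maximal. For an arbitrary knapsack the greedy solution has these two properties.

Scan the items in the order $n,n-1,\dots,1$, keeping each one that still fits. Let $G$ be the set kept, and put
$$q_j=|G\cap H_j|,\qquad \mathcal M_G=\{I\subseteq N: |I\cap H_j|\le q_j\text{ for }j=1,\dots,n\}.$$

The next proposition is a form of the results of Wolsey, Cerdeira and Barcia, and Klivans. Describing the matroid by one extremal set is their idea. We offer only the direct proof, whose summation by parts is the one familiar from Edmonds (1971).

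**Proposition 3.1:** The following are equivalent:

(a) $\mathcal F$ is a matroid;

(b) $\mathcal F=\mathcal M_G$;

(c) $a_j+a_{j+1}+\dots+a_{j+q_j}>b$ for $j=1,\dots,n$.

With the weights sorted, (c) takes $O(n)$ operations to check.

**Proof:** We always have $\mathcal M_G\subseteq\mathcal F$, because every $I\in\mathcal M_G$ satisfies
$$a(I)=\sum_{j=1}^n(a_j-a_{j-1})\,|I\cap H_j|\ \le\ \sum_{j=1}^n(a_j-a_{j-1})\,q_j=a(G)\le b.$$
So (b) says that no $q_j+1$ items of $H_j$ fit together, for any $j$. Testing the lightest $q_j+1$ items of $H_j$ shows that this is (c).

By construction, $G\cap H_j$ is a maximal feasible subset of $H_j$. Hence (a) implies (b) by Definition 1.1, and (b) implies (a) by Lemma 2.1.

One scan gives all the $q_j$, and each finite sum in (c) is a difference of two prefix sums. □

**Example 3.2:** Amado and Barcia observed that $a=(10,11,100,101)$, $b=130$ is greedy solvable but lies outside their chain. Here $G=\{1,2,4\}$ and $q=(3,2,1,1)$. The sums in (c) are $222$, $212$, $201$ and $+\infty$, so the test recognizes it.

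## 4. Matroidal relaxations

For completeness we prove the comparison of Amado and Barcia with the linear programming bound. The argument for Proposition 4.1 is theirs, written out. Lemma 2.1 supplies the matroid.

Give the items profits $c_j>0$, and let $z=\max\{c(I):I\in\mathcal F\}$. Assume that each item fits on its own and that $a(N)>b$. In this section the items are renumbered by decreasing $c_j/a_j$. The *critical index* $s\ge2$ is the least index with $a_1+\dots+a_s>b$. Put
$$S=\{1,\dots,s\},\qquad S'=S\setminus\{s\},\qquad u^*=c_s/a_s,$$
$$L(I,u)=c(I)+u\,(b-a(I)).$$
The linear programming bound is $z_{lp}=L(S',u^*)$; see Martello & Toth (1990). A family $\mathcal M\supseteq\mathcal F$ gives the bound
$$z_{\mathcal M}=\min_{u\ge0}\ \max_{I\in\mathcal M}L(I,u).$$
The *non-degeneracy hypothesis* is that $z\ne z_{lp}$ and that $s$ is the only item with ratio $u^*$.

**Proposition 4.1:** Under this hypothesis, if $\mathcal F\subseteq\mathcal M$ and $S\notin\mathcal M$, then $z\le z_{\mathcal M}<z_{lp}$.

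**Proof:** For feasible $I$ and $u\ge0$ we have $L(I,u)\ge c(I)$, which gives the first inequality.

The number $c_j-u^*a_j$ is positive for $j<s$, zero for $j=s$ and negative for $j>s$. So $S$ and $S'$ are the only maximizers of $L(\cdot,u^*)$ over all subsets of $N$, and $S'$ is the only one in $\mathcal M$. As $\mathcal M$ is finite, $S'$ remains the maximizer in $\mathcal M$ for some $0<u<u^*$. Also $a(S')<b$, since otherwise $z_{lp}=c(S')=z$. Therefore $z_{\mathcal M}\le L(S',u)<L(S',u^*)=z_{lp}$. □

**Proposition 4.2:** Let $S\subseteq D\subseteq N$. Suppose that no $s$ items of $D$ fit together, and that no $s-1$ items of $D\setminus S'$ fit together. Then
$$\mathcal M=\{I\subseteq N:\ |I\cap D|\le s-1,\ \ |I\cap(D\setminus S')|\le s-2\}$$
is a matroid that contains $\mathcal F$ and contains no superset of $S$. Membership can be checked in $O(n)$ operations.

**Proof:** Lemma 2.1 applies to $D\supseteq D\setminus S'$. The two assumptions say that $\mathcal F\subseteq\mathcal M$. Supersets of $S$ violate the first bound. Membership requires two counts. □

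The construction of Amado and Barcia starts from $D=S$ and admits a further item only if both assumptions still hold. For $s\ge3$ they hold at the start, so under the non-degeneracy hypothesis the resulting matroid strictly improves $z_{lp}$.

For $s=2$ the second assumption fails at the start, and their Proposition 4.4(b) needs a correction. For instance, $c=(2,5)$, $a=(1,3)$, $b=3$ gives $\mathcal M=\{\emptyset,\{1\}\}$, which omits the optimal solution $\{2\}$. When $s=2$ one can use their other matroid, $\{I:|I\cap S|\le s-1\}$, to which Proposition 4.1 applies.

## 5. CONCLUSIONS

The identification theorem rests on two observations: cardinality bounds on nested sets define a matroid, and in a matroid a maximal feasible subset of $H_j$ has maximum size. Applied to the $k$ heaviest items, they give the chain of Amado and Barcia. Applied to the greedy solution, they give every greedy solvable knapsack.
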